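# Accuracy Limit of Payoff-based Generalized Nash Equilibrium Learning under Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider payoff-based learning of the variational generalized Nash equilibrium (v-GNE) of a strongly monotone game with Lipschitz gradients and linear coupling constraints, when actions and observations are multiples of a unit $\delta$. Treating rounding as bounded noise gives an accuracy of order $\sqrt\delta$. We determine the true limit, up to constant factors, for every $\delta$ and every game in which the active constraints fix no player's action. The limit depends on how well the cost gradients at the v-GNE are approximated by rational vectors, and a two-point primal-dual procedure attains it. For a generic game with $D$ action variables and one binding constraint, it equals $\delta^{\frac{D+1}{D+2}-o(1)}$.

## I. Introduction

In a generalized Nash equilibrium (GNE) problem, players interact through both their costs and their constraints [4]. Under payoff-based information, they must find an equilibrium from the cost and constraint values observed at the actions they play. In applications these quantities are discrete: goods are traded in lots, bills are stated in cents, and meters show finitely many digits. We ask how accurately the equilibrium of the underlying continuous game can be learned from such data.

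Convergence rates of payoff-based learning are known for strongly monotone games without coupling constraints [6], [7]. For coupled games, Tatarenko and Kamgarpour proved convergence in the potential case [3]. They then gave the mean-square rate $O(t^{-4/7})$ for a regularized two-point procedure [1], and treated local constraints and one-point feedback in [2]. These works assume exact values, and the theorem of [1] lets the sampling radius $\sigma_t$ decay as an arbitrarily large power of $t$. Yet the experiment in [1] with $\sigma_t=t^{-10}$ stalls after about 50 iterations, and the tuning of $\sigma_t$ is left open there. In exact arithmetic the gradient estimate does not vanish with $\sigma_t$. However, $50^{-10}\approx10^{-17}$ is just below double precision, which points to rounding as the cause.

Derivative-free optimization usually models rounding as an arbitrary error of size $\delta$. For functions with Lipschitz gradients, a difference quotient then has error $O(\sigma+\delta/\sigma)$, which is at best of order $\sqrt\delta$ [8], [9]. Two other fields exploit the structure of rounding. In signal processing, a continuously distributed dither with a suitable characteristic function removes the mean rounding error [10], [11]. Players confined to a grid cannot generate such a dither. In digital geometry, tangents of digitized planar convex curves are estimated with average error $O(\delta^{2/3})$, under a hypothesis on their digital edges [12]. This exponent corresponds to the case $d=1$ of Lemma 1 below. We are not aware of earlier work on the accuracy limit of GNE learning with rounded actions and payoffs.

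We show that the limit is an explicit quantity $\rho_\delta$ between $2\delta$ and $\sqrt\delta$. Our contributions are as follows.

1. A variant of the procedure in [1] converges at its usual rate down to an error of order $\rho_\delta$, if $\sigma_t$ is not reduced below a multiple of $\rho_\delta$ (Theorem 1).
2. No procedure can guarantee a smaller order of error, even with full communication and unlimited queries (Theorem 2).
3. Generically, $\rho_\delta$ is polynomially smaller than $\sqrt\delta$. Its exponent improves when players are added and when the shared constraint binds (Corollary 1).
4. Players who do not know $\rho_\delta$ lose at most a logarithmic factor (Corollary 2).

The gain comes from the game structure. The gradient of a single cost vanishes at its unconstrained minimizer. At a v-GNE, a player's cost still varies to first order with the other actions, and with her own action if she pays a shadow price. Joint exploration therefore spreads her cost across the rounding thresholds. We quantify this with equidistribution methods [13]; the link between smoothly weighted equidistribution and Diophantine approximation is also studied in [14].

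### A. Notations

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\Pi_\Omega$ for the projection onto $\Omega$. Rounding is denoted by $\lfloor y\rceil=\lfloor y+\frac12\rfloor$ and $\lfloor y\rceil_\delta=\delta\lfloor y/\delta\rceil$, and acts coordinatewise on vectors. The rounding error $\psi(y)=\lfloor y\rceil-y$ is 1-periodic with mean zero. For $v\in\mathbb R^D$, let $\|v\|_{\mathbb T}=\min_{p\in\mathbb Z^D}\|v-p\|_\infty$.

Throughout, $0<\delta\le1/4$. The positive constants $c,C$ may change from line to line. They may depend on the game and on fixed algorithm parameters, but not on $\delta$, $t$, the sampling radius, or additive constants in the costs.

## II. Game Settings

In the game $\Gamma$, player $i\in[N]$ has an action $a^i\in\mathbb R^{d_i}$ and a cost $J^i:\mathbb R^D\to\mathbb R$, where $D=\sum_i d_i$. The shared constraint set is
$$\mathcal C=\{a\in\mathbb R^D:Ka-l\le0\},\qquad K\in\mathbb R^{n\times D}.$$
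The pseudo-gradient is $M=[\nabla_{a^1}J^1,\dots,\nabla_{a^N}J^N]$.

**Definition 1.** A point $a^*\in\mathcal C$ is a *v-GNE* if $\langle M(a^*),a-a^*\rangle\ge0$ for all $a\in\mathcal C$.

**Assumption 1.** Each full gradient $\nabla J^i:\mathbb R^D\to\mathbb R^D$ is $L$-Lipschitz.

**Assumption 2.** The mapping $M$ is strongly monotone on $\mathbb R^D$ with constant $\nu>0$, and $\mathcal C\ne\emptyset$.

Assumption 1 is stronger than the growth and Lipschitz conditions in [1]. Under these assumptions the v-GNE $a^*$ exists and is unique. Since $\mathcal C$ is polyhedral, there is a multiplier $\lambda^*\ge0$ with [5]
$$M(a^*)+K^\top\lambda^*=0,\qquad\langle\lambda^*,l-Ka^*\rangle=0.\tag{1}$$

**Assumption 3.** A number $\Lambda$ is known such that $[0,\Lambda]^n$ contains a multiplier.

Let $P$ be the diagonal $0$–$1$ matrix selecting the constraints active at $a^*$. The next notion is needed only for the lower bound.

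**Definition 2.** Player $i$ is *free* if some $y\in\mathbb R^D$ satisfies $PKy=0$ and $y^i\ne0$.

Thus a player is free unless the active constraints alone determine her action. For example, all players are free if there is one constraint and it involves at least two of them.

### A. Rounded payoff-based information

Only joint actions $a\in\delta\mathbb Z^D$ can be played. As in [1], they need not be feasible. After playing $a$, player $i$ observes
$$\lfloor J^i(a)\rceil_\delta\qquad\text{and}\qquad\lfloor Ka-l\rceil_\delta.$$
The players' internal computations are exact. Any other fixed ratio between the cost unit and the action unit reduces to this case by a common rescaling of the costs, which preserves $a^*$.

### B. Resolution of a game

**Definition 3.** For $v\in\mathbb R^D$, with the convention $\delta/0=\infty$, let
$$\rho_\delta(v)=\max_{k=1,2,\dots}\ \min\Big\{\sqrt{\frac\delta k},\ \frac{\delta}{\|kv\|_{\mathbb T}}\Big\}.\tag{2}$$
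The *resolution* of $\Gamma$ is $\rho_\delta=\max_{i}\rho_\delta(v^i)$, where $v^i=\nabla J^i(a^*)\in\mathbb R^D$.

To interpret (2), consider a cost with gradient $v$ at $a^*$. Up to a distance of order $\delta/\|kv\|_{\mathbb T}$ from $a^*$, the grid values of its linearization stay close to a progression with step $\delta/k$. The contribution of curvature stays below this step up to a distance of order $\sqrt{\delta/k}$. Within the smaller distance, the values leave gaps in which a perturbation can hide.

The term $k=1$ and the bound $\sqrt{\delta/k}\le\sqrt\delta$ give
$$2\delta\le\rho_\delta(v)\le\sqrt\delta.\tag{3}$$

**Lemma 1.** Let $\mathcal A\subseteq\mathbb R^D$ be an affine subspace of dimension $d\in\{0,\dots,D\}$ defined by equations with rational coefficients.

1) Every $v\in\mathcal A$ satisfies $\rho_\delta(v)\ge c\,\delta^{\frac{d+1}{d+2}}$.

2) If $\|kv\|_{\mathbb T}\ge ck^{-1/d'}$ for some real $d'>0$ and all $k\ge1$, then $\rho_\delta(v)\le C\delta^{\frac{d'+1}{d'+2}}$.

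3) For almost every $v\in\mathcal A$, we have $\rho_\delta(v)=\delta^{\frac{d+1}{d+2}-o(1)}$ as $\delta\to0$.

The proof is in Appendix A.

## III. Payoff-based Learning Algorithm

*1) Algorithm iterates.* The players first calibrate the constraint in $D+1$ plays. They play $0$, and then move one coordinate at a time from $0$ to $\lfloor1\rceil_\delta$. Since the constraint is affine, the difference quotients form a matrix $\hat K$ with $\|\hat K-K\|\le C\delta$. Let $\hat K^i$ consist of the columns of player $i$.

From fixed $\mu(1)\in\mathbb R^D$ and $\lambda(1)\in[0,\Lambda]^n$, the iterates are
$$\begin{aligned}
\mu^i(t+1)&=\mu^i(t)-\gamma_t\big(m^i(t)+(\hat K^i)^\top\lambda(t)\big),\\
\lambda(t+1)&=\Pi_{[0,\Lambda]^n}\big[\lambda(t)+\gamma_t\big(\lfloor Ka(t)-l\rceil_\delta-\varepsilon_t\lambda(t)\big)\big].
\end{aligned}\tag{4}$$
This is the scheme of [1] with calibrated constraint gradients and a cap on the prices.

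*2) Action choice and gradient estimations.* At time $t$, player $i$ privately draws $\xi^i(t)\in\mathbb R^{d_i}$. The players play $\lfloor\mu(t)\rceil_\delta$ and $a(t)=\lfloor\mu(t)+\sigma_t\xi(t)\rceil_\delta$, and set
$$m^i(t)=\Big(\big\lfloor J^i(a(t))\big\rceil_\delta-\big\lfloor J^i(\lfloor\mu(t)\rceil_\delta)\big\rceil_\delta\Big)\frac{\xi^i(t)}{\sigma_t}.\tag{5}$$
The coordinates of the vectors $\xi(t)$ are independent and follow one of two laws, each with an associated factor $\ell_\delta$.

- *Band-limited sampling.* The density is proportional to $(\sin(b_0x)/x)^8$, with $b_0$ chosen to give unit variance. Here $\ell_\delta=1$.
- *Gaussian sampling*, as in [1]. The law is standard normal. Here $\ell_\delta=\sqrt{\ln(1/\delta)}$.

Both laws are symmetric and have finite sixth moments. The first has a compactly supported characteristic function, which is the hypothesis of Widrow's quantization theorem [10].

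*3) Properties of the gradient estimators.* The following lemmas hold for both laws, with an absolute constant $A_0\ge2$. In both, $v\in\mathbb R^D$ is arbitrary and
$$\rho\ge\rho_\delta(v),\qquad\sigma\ge A_0\ell_\delta\rho.\tag{6}$$
The first bounds the mean rounding error of an affine function with slope $\alpha$.

**Lemma 2.** Assume (6). Let $u,\alpha\in\mathbb R^D$, $y\in\mathbb R$, $\tau=\sigma/\delta$ and $z=\lfloor u+\tau\xi\rceil$. For every polynomial $w$ of degree at most four,
$$\big|\mathrm E\{w(\xi)\,\psi(y+\langle\alpha,z\rangle)\}\big|\le C_w\,\frac{\rho\,(\rho+\|\alpha-v\|)}{\delta},\tag{7}$$
where $C_w$ depends only on $w$ and $D$. Moreover, with an absolute constant $C$,
$$\big\|\mathrm E\{\xi(z-u)^\top\}-\tau I\big\|\le C\delta^2.\tag{8}$$

The proof is in Appendix B.

**Lemma 3.** Assume (6). Let $J$ have an $L$-Lipschitz gradient, let $\mu\in\mathbb R^D$, and put
$$m=\Big(\big\lfloor J(\lfloor\mu+\sigma\xi\rceil_\delta)\big\rceil_\delta-\big\lfloor J(\lfloor\mu\rceil_\delta)\big\rceil_\delta\Big)\frac\xi\sigma.$$
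Then, with $C$ depending only on $D$, $L$ and $\|v\|$,
$$\|\mathrm E\,m-\nabla J(\mu)\|\le C\Big(\sigma+\frac\rho\sigma\|\nabla J(\mu)-v\|\Big),\tag{9}$$
$$\mathrm E\|m\|^2\le C\big(1+\sigma^2+\|\nabla J(\mu)\|^2\big).\tag{10}$$

The proof is in Appendix C.

**Remark 1.** The usual term $\delta/\sigma$ is absent from (9), although no arithmetic condition is imposed on $\nabla J(\mu)$. This matters because the iterates may visit points with nearly rational gradients, where rounding errors do not average out. With $v=v^i$, the extra bias at such points is at most a small multiple of their distance to $a^*$, and strong monotonicity absorbs it.

## IV. Main Result

We first show that Algorithm (4) reaches the resolution of the game. The proof has four steps. It combines Lemma 3 with a Lyapunov function containing a primal-dual cross term, a device used for exact gradient dynamics in [16].

**Theorem 1.** Let Assumptions 1–3 hold. Choose
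$$\gamma_t=\frac{\gamma_1}{t^g},\qquad\varepsilon_t=\frac{\varepsilon_1}{t^e},\qquad\sigma_t=\max\Big\{\frac1{t^s},\bar\sigma\Big\},$$
where $0<g<1$, $e,s,\gamma_1>0$ and $\varepsilon_1\ge0$. Let $h=\min\{g,2e,2s\}$. There are constants $A$ and $C$ such that, for every $\delta$ and every $\bar\sigma\in[A\ell_\delta\rho_\delta,1]$,
$$\mathrm E\|\mu(t)-a^*\|^2\le C\Big(\frac1{t^h}+\bar\sigma^2\Big)\qquad\text{for all }t\ge1.$$

*Proof.* Let $A\ge A_0$. The constants in Steps 1–3 do not depend on $A$. Write $\mathrm E_t$ for expectation given $\xi(1),\dots,\xi(t-1)$. We omit the argument $t$ and mark values at time $t+1$ by a superscript $+$. Put $x=\mu-a^*$ and $b=l-Ka^*\ge0$.

**Step 1. Perturbed primal-dual form.** Define
$$Q=\mathrm E_tm-M(\mu)+(\hat K-K)^\top\lambda,\qquad R=m-\mathrm E_tm,$$
$$S=\lfloor Ka(t)-l\rceil_\delta-(K\mu-l)-\varepsilon_t\lambda.$$
Then (4) reads
$$x^+=x-\gamma_t\big(M(\mu)+K^\top\lambda+Q+R\big),\qquad\lambda^+=\Pi_{[0,\Lambda]^n}\big[\lambda+\gamma_t(Kx-b+S)\big].$$
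Apply Lemma 3 to each $J^i$ with $v=v^i$ and $\rho=\rho_\delta$, and take the $i$th block. We have $\|\nabla J^i(\mu)-v^i\|\le L\|x\|$, $\rho_\delta/\sigma_t\le1/A$ and $\delta\le\sigma_t\le1$. Since $\lambda$ is bounded,
$$\|Q\|\le C\Big(\sigma_t+\frac{\|x\|}A\Big),\qquad\mathrm E_t\|R\|^2\le C(1+\|x\|^2),\qquad\mathrm E_t\|S\|^2\le C(\sigma_t+\varepsilon_t)^2.\tag{11}$$

**Step 2. Distance to the solution set.** Let
$$w=M(a^*)+K^\top P\lambda,\qquad\pi=\langle b,\lambda\rangle\ge0.$$
The multipliers in $[0,\Lambda]^n$ form a nonempty polytope $\mathcal L$, cut out of this box by $w=0$ and $(I-P)\lambda=0$. An inactive constraint $j$ has $b_j>0$ and $\lambda_j^2\le(\Lambda/b_j)\,b_j\lambda_j$. Together with Hoffman's bound (Appendix D), this gives
$$\|(I-P)\lambda\|^2\le C\pi,\qquad\operatorname{dist}^2(\lambda,\mathcal L)\le C(\|w\|^2+\pi).\tag{12}$$
Let $\lambda^*$ be the point of $\mathcal L$ nearest to $\lambda$. Then $w=K^\top P(\lambda-\lambda^*)$, so $\|w\|\le\|K\|\operatorname{dist}(\lambda,\mathcal L)$. Set
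$$U=\|x\|^2+\operatorname{dist}^2(\lambda,\mathcal L),\qquad\mathcal E=\gamma_t\Big(\frac UA+(\sigma_t+\varepsilon_t)\sqrt U\Big)+\gamma_t^2(1+U).$$
The projection is nonexpansive, so
$$U^+\le\|x^+\|^2+\|\lambda-\lambda^*+\gamma_t(Kx-b+S)\|^2.$$
Expand both squares, using $M(\mu)+K^\top\lambda=M(\mu)-M(a^*)+K^\top(\lambda-\lambda^*)$. The terms $\langle Kx,\lambda-\lambda^*\rangle$ cancel, $\langle b,\lambda^*\rangle=0$, and $\mathrm E_tR=0$. Strong monotonicity and (11) yield
$$\mathrm E_tU^+\le U-2\gamma_t(\nu\|x\|^2+\pi)+C\mathcal E.\tag{13}$$

**Step 3. The cross term.** We have
$$\langle x^+,w^+\rangle-\langle x,w\rangle=\langle x^+-x,w\rangle+\langle x,w^+-w\rangle+\langle x^+-x,w^+-w\rangle.$$
For the first term, write $M(\mu)+K^\top\lambda=w+M(\mu)-M(a^*)+K^\top(I-P)\lambda$. The Lipschitz property of $M$, Young's inequality, (11) and (12) give
$$\mathrm E_t\langle x^+-x,w\rangle\le-\tfrac12\gamma_t\|w\|^2+C\gamma_t(\|x\|^2+\pi)+C\mathcal E.$$
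The projection acts coordinatewise and $Pb=0$, so $\|w^+-w\|\le\gamma_t\|K\|(\|Kx\|+\|S\|)$. Hence the other two terms have total conditional mean at most $C\gamma_t\|x\|^2+C\mathcal E$. For some constant $C_1$, therefore,
$$\mathrm E_t\langle x^+,w^+\rangle\le\langle x,w\rangle-\tfrac12\gamma_t\|w\|^2+C_1\gamma_t(\|x\|^2+\pi)+C\mathcal E.\tag{14}$$
Fix $\kappa>0$ with $\kappa\|K\|\le\frac12$ and $2\kappa C_1\le\min\{\nu,1\}$. The function $V=U+2\kappa\langle x,w\rangle$ satisfies $U/2\le V\le3U/2$. By (12)–(14),
$$\mathrm E_tV^+\le V-\gamma_t\big(\nu\|x\|^2+\pi+\kappa\|w\|^2\big)+C\mathcal E\le(1-4c_1\gamma_t)V+C\mathcal E$$
for some $c_1>0$.

**Step 4. Convergence rate.** Choose $A$ so large that the term $C\gamma_tU/A$ in $C\mathcal E$ is at most $c_1\gamma_tV$. By Young's inequality, the term containing $\sqrt U$ is at most $c_1\gamma_tV+C\gamma_t(\sigma_t+\varepsilon_t)^2$. Thus $V_t=\mathrm E\,V(t)$ satisfies
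$$V_{t+1}\le(1-2c_1\gamma_t+C_2\gamma_t^2)V_t+C_2\gamma_t(t^{-h}+\bar\sigma^2).\tag{15}$$
Since $0<g<1$, there is $t_0$ such that $C_2\gamma_t\le c_1$, $c_1\gamma_t\le1$ and $h/t\le c_1\gamma_t/2$ for all $t\ge t_0$. By (15), $V_1,\dots,V_{t_0}$ are bounded independently of $\delta$ and $\bar\sigma$. Choose $B\ge2C_2/c_1$ with $V_t\le Bt^{-h}$ for $t\le t_0$.

If $t\ge t_0$ and $V_t\le B(t^{-h}+\bar\sigma^2)$, then
$$V_{t+1}\le B\big(1-\tfrac12c_1\gamma_t\big)(t^{-h}+\bar\sigma^2)\le B\big((t+1)^{-h}+\bar\sigma^2\big),$$
because $(1+1/t)^{-h}\ge1-h/t$. Induction and $\|x\|^2\le2V$ finish the proof. ∎

For instance, take $g=4/7$, $e=2/7$ and $s\ge4/7$ as in [1], and $\bar\sigma=A\ell_\delta\rho_\delta$ with $\delta$ small. The mean-square error is then $O(t^{-4/7}+\rho_\delta^2)$ under band-limited sampling, and $O(t^{-4/7}+\rho_\delta^2\ln(1/\delta))$ under Gaussian sampling.

We now show that $\rho_\delta$ is a limit of the data. Let $\mathcal G$ be the class of games with the same players and constraints as $\Gamma$ that satisfy Assumptions 1–2 with constants $2L$ and $\nu/2$. Two games in $\mathcal G$ are *indistinguishable* if all their rounded costs agree on $\delta\mathbb Z^D$. We write $\tilde a$ for the v-GNE of $\tilde\Gamma\in\mathcal G$.

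**Theorem 2.** Let Assumptions 1–2 hold.

1) Every $\tilde\Gamma\in\mathcal G$ indistinguishable from $\Gamma$ satisfies $\|\tilde a-a^*\|\le C\rho_\delta$.

2) Let player $i$ be free, and let $\Gamma_\beta$ be obtained by adding the constant $\beta$ to $J^i$. For every $\delta$, and every $\beta$ in a subset of $[0,\delta)$ of measure $\delta/2$, some $\tilde\Gamma\in\mathcal G$ is indistinguishable from $\Gamma_\beta$ and satisfies
$$\|\tilde a-a^*\|\ge c\,\rho_\delta(v^i).$$
Consequently, in one of these two games, any procedure using rounded observations errs by at least $c\rho_\delta(v^i)/2$ with probability at least $1/2$.

Adding a constant to a cost changes neither $a^*$ nor $\rho_\delta$. Hence, if all players are free, the attainable accuracy is of exact order $\rho_\delta$.

*Proof.* 1) Apply (9) to $J^j$ and to $\tilde J^j$, with band-limited sampling, $\mu=a^*$, $v=v^j$, $\rho=\rho_\delta$ and $\sigma=A'\rho_\delta$, where $A'\ge A_0$. The two estimators coincide, so
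$$\|\nabla\tilde J^j(a^*)-v^j\|\le2CA'\rho_\delta+\frac C{A'}\|\nabla\tilde J^j(a^*)-v^j\|.$$
Fixing $A'\ge2C$ shows that $\|\tilde M(a^*)-M(a^*)\|=O(\rho_\delta)$. Strong monotonicity of $\tilde M$ and the two variational inequalities give
$$\tfrac\nu2\|\tilde a-a^*\|^2\le\langle\tilde M(a^*)-M(a^*),a^*-\tilde a\rangle,$$
and the assertion follows.

2) **Step 1. Gaps in the cost values.** Let $k$ attain the maximum in (2) for $v^i$, and write $\rho=\rho_\delta(v^i)$. Then $\rho^2\le\delta/k$, and $\|kv^i-p\|_\infty\le\delta/\rho$ for some $p\in\mathbb Z^D$. Fix $c_0\in(0,1]$ with $\sqrt D\,c_0+Lc_0^2/2\le1/8$, and let $r=c_0\rho$.

Put $y_0=\big(J^i(a^*)-\langle p,a^*\rangle/k\big)/\delta$. For a grid point $a=\delta z$ with $\|a-a^*\|\le r$, Taylor's formula gives
$$\Big|\frac{J^i(a)}\delta-y_0-\frac{\langle p,z\rangle}k\Big|\le\frac{\|kv^i-p\|\,r}{k\delta}+\frac{Lr^2}{2\delta}\le\frac1{8k}.$$
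Take any $\beta\in[0,\delta)$ for which $y_0+\beta/\delta-\frac12$ is at distance at least $1/(4k)$ from $\frac1k\mathbb Z$. These $\beta$ form a set of measure $\delta/2$. At every grid point of the ball, $(J^i(a)+\beta)/\delta$ is then at distance at least $1/(8k)$ from the rounding thresholds $\mathbb Z+\frac12$.

**Step 2. An invisible perturbation.** Let $y$ be a unit vector as in Definition 2. Fix a smooth function $\chi$ supported in the unit ball such that
$$|\chi|\le\tfrac19,\qquad\|\nabla^2\chi\|\le\tfrac\nu2,\qquad c_2:=\langle\nabla_{a^i}\chi(0),y^i\rangle>0.$$
A small multiple of $\langle a^i,y^i\rangle$ times a cutoff function has these properties. Leave the other costs unchanged and set
$$\tilde J^i(a)=J^i(a)+\beta+r^2\chi\Big(\frac{a-a^*}r\Big).$$
The last term has a $\nu/2$-Lipschitz gradient. Varying one player's action in Assumption 2 shows that $\nu\le L$, so $\tilde\Gamma\in\mathcal G$. The same term vanishes outside the ball and has modulus at most $\delta/(9k)$. By Step 1, it changes no rounded value on the grid.

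**Step 3. Displacement of the equilibrium.** Choose $r_0>0$ such that the constraints inactive at $a^*$ remain inactive within distance $r_0$. If $\|\tilde a-a^*\|>r_0$, the bound holds because $\rho\le1$. Otherwise, any multiplier of $\tilde\Gamma$ is supported on constraints active at $a^*$. Then (1) and $PKy=0$ imply $\langle\tilde M(\tilde a),y\rangle=\langle M(a^*),y\rangle=0$. Therefore
$$c_2r=\langle\tilde M(a^*)-M(a^*),y\rangle=\langle\tilde M(a^*)-\tilde M(\tilde a),y\rangle\le2L\sqrt N\,\|\tilde a-a^*\|.$$
Finally, the output of a procedure has the same law in both games, and it cannot be at distance less than $\|\tilde a-a^*\|/2$ from both equilibria. ∎

The next statement evaluates the limit for generic data.

**Corollary 1.** Let $N\ge2$ and $n=1$, and fix costs satisfying Assumptions 1–2. Add to each $J^i$ a linear externality $\langle f^i,a^{-i}\rangle$, which does not change the v-GNE. For almost every $(K,l)$, and then almost every $(f^1,\dots,f^N)$, all players are free and
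$$\rho_\delta=\delta^{\frac{d+1}{d+2}-o(1)},\qquad d=\begin{cases}D,&\text{if }\lambda^*>0,\\ D-\max_id_i,&\text{if }\lambda^*=0.\end{cases}$$

*Proof.* Almost every $K$ has no zero entry, and then all players are free. By (1), the $i$th block of $v^i$ is $-y^i$, where $y=\lambda^*K^\top$. The remaining blocks are translated by $f^i$. If $\lambda^*=0$, apply Lemma 1, assertion 3), to the subspace of vectors with zero $i$th block, and maximize over $i$.

For $\lambda^*>0$, apply the same assertion with $\mathcal A=\mathbb R^D$. By Fubini's theorem, there is a null set $\mathcal N\subset\mathbb R^D$ such that the claim holds for almost every $(f^i)$ whenever $y\notin\mathcal N$. The constraint is active, so
$$(K,l)=\frac1{\lambda^*}\big(y^\top,\ \langle y,M^{-1}(-y)\rangle\big).$$
Since $M^{-1}$ is $1/\nu$-Lipschitz, the right side is a locally Lipschitz map of $(y,\lambda^*)$ into $\mathbb R^{D+1}$. It therefore sends $\mathcal N\times(0,\infty)$ to a null set. ∎

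The best $\bar\sigma$ depends on the unknown game. Each player can compensate using only her own iterates, by Lepski's method in its intersection-of-intervals form [18], [19].

**Corollary 2.** Let Assumptions 1–3 hold. Run Algorithm (4) with $g=2/3$, $e=s=1/3$ and $\bar\sigma=\delta$. For each coordinate $j$, let $I_{j,k}$ be the closed interval with center $\mu_j(8^k)$ and radius $2^{-k}\ln(1/\delta)$, where $0\le k\le\log_2(1/\delta)$. Let $\hat a_j$ be the midpoint of the last nonempty intersection $I_{j,0}\cap\dots\cap I_{j,k}$. For small $\delta$, with probability at least $1-C/\ln(1/\delta)$,
$$\|\hat a-a^*\|\le C\ell_\delta\,\rho_\delta\ln(1/\delta).$$

*Proof.* Let $k_*$ be the largest integer with $2^{-k_*}\ge A\ell_\delta\rho_\delta$. By (3), $0\le k_*\le\log_2(1/\delta)$ for small $\delta$. For $k\le k_*$, the run coincides up to time $8^k$ with the run that uses $\bar\sigma=2^{-k}$. Theorem 1 gives $\mathrm E\|\mu(8^k)-a^*\|^2\le C4^{-k}$.

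By Markov's inequality and a union bound, with the stated probability $a_j^*\in I_{j,k}$ for all $j$ and all $k\le k_*$. On this event both $\hat a_j$ and $a_j^*$ lie in $I_{j,k_*}$, whose length is at most $4A\ell_\delta\rho_\delta\ln(1/\delta)$. ∎

**Remark 2.** For one player without active constraints, $v^1=0$, and we recover the classical value $\rho_\delta=\sqrt\delta$. In an aggregative game with scalar actions, $J^i$ depends only on $a^i$ and $\sum_ja^j$. Then $v^i$ lies in a rational plane, so $\rho_\delta\ge c\,\delta^{3/4}$ for any number of players. The improvement with $D$ in Corollary 1 thus requires opponents who affect a player in different ways.

## V. Example

We evaluate the limit analytically for the example of [1]:
$$J^1=\tfrac32(a^1)^2+a^1a^2,\qquad J^2=\tfrac12(a^2)^2-a^1a^2,\qquad a^1+a^2\ge1.$$
Let $\vartheta=2^{1/3}$. The three games below have the same best responses and the same v-GNE $a^*=[0,1]$, and both players are free.

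| Costs | $v^1$ | $v^2$ | $\rho_\delta$ |
|---|---|---|---|
| $J^1,\ J^2$ | $[1,0]$ | $[-1,1]$ | $\delta^{1/2}$ |
| $\sqrt2J^1,\ \sqrt2J^2$ | $[\sqrt2,0]$ | $[-\sqrt2,\sqrt2]$ | $\Theta(\delta^{2/3})$ |
| $\vartheta J^1+\vartheta^2a^2,\ \ \vartheta J^2+(\vartheta+\vartheta^2)a^1$ | $[\vartheta,\vartheta^2]$ | $[\vartheta^2,\vartheta]$ | $\Theta(\delta^{3/4})$ |

The first row follows from (2) with $k=1$. The other rows follow from Lemma 1, assertions 1)–2), with $d=d'=1$ and $d=d'=2$. The Diophantine bounds required there are classical [15].

For the second row, $|2k^2-p^2|\ge1$ gives $\|k\sqrt2\|_{\mathbb T}\ge c/k$. For the third, let $p,q$ be the integers nearest to $k\vartheta$ and $k\vartheta^2$. The positive algebraic integer $k\vartheta^2+p\vartheta+q$ is $O(k)$. Its other two conjugates are $O(\|kv^1\|_{\mathbb T})$, because the cube roots of unity sum to zero. Its norm is a nonzero integer, so $\|kv^1\|_{\mathbb T}=\|kv^2\|_{\mathbb T}\ge ck^{-1/2}$.

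Thus a change of currency alone can change the exponent of the attainable accuracy.

## VI. Conclusion

We determined the accuracy to which rounded payoffs identify the v-GNE of a strongly monotone game with free players, and showed that a two-point primal-dual procedure reaches it. The result also gives a tuning rule: the sampling radius should stop decreasing at a constant multiple of the resolution.

The constants depend on the game and its dimension, and we have not optimized them. If a player is not free, the upper bounds remain valid but need not be sharp. The lower bound concerns learners who know only that the gradients are Lipschitz, since the hidden perturbation has large third derivatives. The limit under higher smoothness, and the effect of rounding the players' internal states, remain open.

## References

[1] T. Tatarenko and M. Kamgarpour. Convergence rate of payoff-based generalized Nash equilibrium learning. arXiv:2411.08595, 2024.

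[2] T. Tatarenko and M. Kamgarpour. Convergence rate of generalized Nash equilibrium learning in strongly monotone games with linear constraints. arXiv:2507.12112, 2025.

[3] T. Tatarenko and M. Kamgarpour. Learning generalized Nash equilibria in a class of convex games. *IEEE Trans. Automatic Control*, 64, 2019.

[4] F. Facchinei and C. Kanzow. Generalized Nash equilibrium problems. *4OR*, 5, 2007.

[5] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[6] M. Bravo, D. Leslie, and P. Mertikopoulos. Bandit learning in concave $N$-person games. *NeurIPS*, 2018.

[7] D. Drusvyatskiy, M. Fazel, and L. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. *IEEE CDC*, 2022.

[8] J. Moré and S. Wild. Estimating derivatives of noisy simulations. *ACM Trans. Math. Software*, 38, 2012.

[9] A. Berahas, L. Cao, K. Choromanski, and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.*, 22, 2022.

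[10] B. Widrow and I. Kollár. *Quantization Noise*. Cambridge University Press, 2008.

[11] L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Trans. Communication Technology*, 12, 1964.

[12] J.-O. Lachaud and F. de Vieilleville. Convex shapes and convergence speed of discrete tangent estimators. arXiv:0906.3089.

[13] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[14] S. Chow and N. Technau. Smooth discrepancy and Littlewood's conjecture. Preprint, 2024.

[15] W. M. Schmidt. *Diophantine Approximation*. Lecture Notes in Mathematics 785, Springer, 1980.

[16] G. Qu and N. Li. On the exponential stability of primal-dual gradient dynamics. *IEEE Control Systems Letters*, 3, 2019.

[17] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

[18] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 1990.

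[19] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 6, 1997.

## Appendix

### A. Proof of Lemma 1

If $d=0$, then $qv\in\mathbb Z^D$ for some integer $q\ge1$. Hence $\sqrt{\delta/q}\le\rho_\delta(v)\le\sqrt\delta$, which proves 1) and 3) in this case. If $d\ge1$, some $d$ coordinates $v'$ of $v$ parametrize $\mathcal A$. Then $qv=Bv'+p$ on $\mathcal A$, for a fixed integer $q\ge1$, integer matrix $B$ and integer vector $p$.

1) Let $T=\lceil\delta^{-1/(d+2)}\rceil$. Dirichlet's theorem gives $1\le k\le T^d$ with $\|kv'\|_{\mathbb T}\le1/T$, so $\|kqv\|_{\mathbb T}\le C/T$. Using $kq$ in (2),
$$\rho_\delta(v)\ge\min\big\{\sqrt{\delta/(qT^d)},\ \delta T/C\big\}\ge c\,\delta^{\frac{d+1}{d+2}}.$$

2) For $k\ge\delta^{-d'/(d'+2)}$, the first entry of the minimum in (2) is at most $\delta^{(d'+1)/(d'+2)}$. For smaller $k$, the second entry is at most $C\delta k^{1/d'}\le C\delta^{(d'+1)/(d'+2)}$.

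3) Fix $0<d'<d$. The set of $v'\in[0,1]^d$ with $\|kv'\|_{\mathbb T}<k^{-1/d'}$ has measure at most $2^dk^{-d/d'}$, which is summable in $k$. By the Borel–Cantelli lemma and periodicity, almost every $v'$ satisfies this inequality for only finitely many $k$. Almost every $v'$ is also not rational. Since $\|kv\|_{\mathbb T}\ge\|kv'\|_{\mathbb T}$, assertion 2) applies. Let $d'\uparrow d$ along a sequence and use 1). ∎

### B. Proof of Lemma 2

For $q=0,\dots,4$, let $\varphi_q(x)=\mathrm E\{\xi_1^qe^{2\pi\mathrm ix\xi_1}\}$, and define the nonincreasing function
$$\omega(T)=\sum_{j=0}^\infty\ \max_{0\le q\le4}\ \sup_{|x|\ge T+j}|\varphi_q(x)|,\qquad T\ge0.$$
Each $\varphi_q$ is a constant multiple of the $q$th derivative of $\varphi_0$. Under band-limited sampling, $\varphi_0$ is a multiple of an eightfold convolution of the indicator of an interval, so $\omega(T)=0$ for large $T$. Under Gaussian sampling, $\varphi_q(x)$ is a polynomial times $e^{-2\pi^2x^2}$, so $\omega(T)\le Ce^{-8T^2}$. Hence there is an absolute $A_0\ge2$ for which (6) implies
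$$\omega\Big(\frac\sigma{2\rho}\Big)\le C\delta^2.\tag{16}$$
By (3) and (6), we also have $\tau\ge\sigma/(2\rho)\ge1$.

*Fourier estimate.* Let $F$ be measurable and 1-periodic, with $|F|\le1$ and Fourier coefficients $F_k$. Put $X_j=u_j+\tau\xi_j$. The Fejér means of $F$ are bounded by one and converge to $F$ almost everywhere. Since $X_j$ has a density, dominated convergence gives, for real $\theta$,
$$\big|\mathrm E\{\xi_j^qe^{2\pi\mathrm i\theta X_j}F(X_j)\}\big|\le\sum_{k\in\mathbb Z}|F_k|\,\big|\varphi_q(\tau(\theta+k))\big|.\tag{17}$$

First take $q=1$, $\theta=0$ and $F=\psi$, for which $F_0=0$. This gives $|\mathrm E\{\xi_j\psi(X_j)\}|\le2\omega(\tau)\le C\delta^2$. Now $z_j-u_j=\tau\xi_j+\psi(X_j)$, and the matrix in (8) is diagonal by independence. This proves (8).

Next take $F=e^{2\pi\mathrm i\theta\psi}$, so that $e^{2\pi\mathrm i\theta X_j}F(X_j)=e^{2\pi\mathrm i\theta z_j}$. The points $\tau(\theta+k)$ have spacing at least one and modulus at least $\tau\|\theta\|_{\mathbb T}$. Thus (17) gives
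$$\big|\mathrm E\{\xi_j^qe^{2\pi\mathrm i\theta z_j}\}\big|\le2\,\omega(\tau\|\theta\|_{\mathbb T}).$$
For a monomial in $\xi$ and a vector $\theta\in\mathbb R^D$, the corresponding expectation factors over the coordinates. Use the last bound in a coordinate where $\|\theta_j\|_{\mathbb T}$ is largest, and bound the other factors by moments. Summing over the monomials of $w$, we obtain
$$\big|\mathrm E\{w(\xi)e^{2\pi\mathrm i\langle\theta,z\rangle}\}\big|\le C_w\,\omega(\tau\|\theta\|_{\mathbb T}).\tag{18}$$

*Small multiples of $\alpha$.* Put $r=\|\alpha-v\|$, and let $H\ge0$ be the integer with
$$H<\frac\delta{\rho^2+2\rho r}\le H+1.$$
Let $1\le k\le H$. Then $\sqrt{\delta/k}>\rho\ge\rho_\delta(v)$, so (2) forces $\|kv\|_{\mathbb T}\ge\delta/\rho$. Also $kr\le\delta/(2\rho)$. Therefore
$$\tau\|k\alpha\|_{\mathbb T}\ge\frac\sigma\delta\Big(\frac\delta\rho-kr\Big)\ge\frac\sigma{2\rho}.\tag{19}$$
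Moreover, $H\le1/(4\delta)$ by (3), so $\sum_{k\le H}1/k\le\ln(1/\delta)$.

*Equidistribution.* Every polynomial of degree at most four is a difference of two positive such polynomials: add and subtract a large multiple of $(1+\|\xi\|^2)^2$. We may thus assume $w>0$. Apply the Erdős–Turán bound (20) to $y+\langle\alpha,z\rangle$, under the probability measure reweighted by $w(\xi)/\mathrm E\,w(\xi)$. By (16), (18) and (19), the left side of (7) is at most
$$C_w\Big(\frac{\rho^2+2\rho r}\delta+\delta^2\ln\frac1\delta\Big).$$
Since $\delta^2\ln(1/\delta)\le\delta\le\rho^2/\delta$, this proves (7). ∎

### C. Proof of Lemma 3

Put $\alpha=\nabla J(\mu)$, $r=\|\alpha-v\|$, $u=\mu/\delta$, $\tau=\sigma/\delta$ and $z=\lfloor u+\tau\xi\rceil$. The sampled action is $\delta z$. Define
$$Y=\frac{J(\mu)}\delta+\langle\alpha,z-u\rangle,\qquad W=1+\|\xi\|^2,\qquad\eta=\frac{LD\sigma^2}\delta,\qquad\Delta=\frac{\rho(\rho+r)}\delta.$$
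We have $\|z-u\|^2\le2\tau^2\|\xi\|^2+D/2$ and $\tau\ge1$. Taylor's formula therefore gives $J(\delta z)/\delta=Y+\zeta$ with $|\zeta|\le\eta W$. The baseline term in $m$ has mean zero, so
$$\tau\,\mathrm E\,m=\mathrm E\{Y\xi\}+\mathrm E\{\psi(Y)\xi\}+\mathrm E\{(\lfloor Y+\zeta\rceil-\lfloor Y\rceil)\xi\}.$$
By (8), the first term differs from $\tau\alpha$ by at most $C\delta^2(\|v\|+r)$. By (7), the second has norm at most $C\Delta$.

For the third term we use that rounding is monotone. For $j\ge1$, let
$$Z_j=\lfloor Y+2^j\eta\rceil-\lfloor Y-2^j\eta\rceil=2^{j+1}\eta+\psi(Y+2^j\eta)-\psi(Y-2^j\eta).$$
Then $Z_j\ge0$, and (7) with $w=W^2$ gives $\mathrm E\{W^2Z_j\}\le C(2^j\eta+\Delta)$. On the event $2^{j-1}\le W<2^j$,
$$\big|\lfloor Y+\zeta\rceil-\lfloor Y\rceil\big|\le Z_j,\qquad\|\xi\|\le W^{1/2}\le2^{-3(j-1)/2}W^2.$$
Hence the third term has norm at most
$$\sum_{j\ge1}2^{-3(j-1)/2}\,\mathrm E\{W^2Z_j\}\le C(\eta+\Delta).$$
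Dividing by $\tau$, we obtain
$$\|\mathrm E\,m-\alpha\|\le C\Big(\frac{\delta^3(\|v\|+r)}\sigma+\frac{\rho(\rho+r)}\sigma+LD\sigma\Big).$$
This implies (9), since $\delta\le\rho\le\sigma$.

For (10), both played points lie within $C\sigma W^{1/2}$ of $\mu$. Their rounded costs thus differ by at most $\delta+C\sigma\|\alpha\|W^{1/2}+C\sigma^2W$. It follows that $\|m\|\le C(1+\|\alpha\|+\sigma)W^{3/2}$, and $\mathrm E\,W^3<\infty$. ∎

### D. Auxiliary results

**Erdős–Turán inequality** [13, Ch. 2, Theorem 2.5]. For a real random variable $Y$ and an integer $H\ge0$,
$$|\mathrm E\,\psi(Y)|\le\sup_I\big|\Pr(Y\bmod1\in I)-|I|\big|\le\frac6{H+1}+2\sum_{k=1}^H\frac{|\mathrm E\,e^{2\pi\mathrm ikY}|}k,\tag{20}$$
where $I$ ranges over the arcs of $\mathbb R/\mathbb Z$. The second inequality is trivial for $H=0$. For $H\ge1$ it is stated in [13] for finite sequences, and it extends to random variables by the law of large numbers. The first inequality follows by writing $\psi(Y)=\frac12-Y'$, where $Y'$ is the fractional part of $Y+\frac12$, and using $\mathrm E\,Y'=\int_0^1\Pr(Y'\ge x)\,dx$.

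**Dirichlet's theorem** [15, Ch. II]. For $v'\in\mathbb R^d$ and an integer $T\ge1$, some integer $1\le k\le T^d$ satisfies $\|kv'\|_{\mathbb T}\le1/T$.

**Hoffman's bound** [17]. If the polyhedron $\mathcal P=\{x:Bx\le q\}$ is nonempty, then there is a constant $C$ such that $\operatorname{dist}(x,\mathcal P)\le C\|(Bx-q)_+\|$ for all $x$.
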